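# A Cutting Plane Algorithm for Non-smooth Convex Optimisation at Nearly the Rate of Average Consensus on Slowly Mixing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimising an average of private convex functions of $s$ variables over a time-varying directed network. This is the dual form of a problem with $s$ coupling constraints. The functions and their cuts are bounded on a known convex body, but need not be smooth or strongly convex. Suppose that a message can be flooded in $D$ steps and that $\tau$ steps of gossip reduce disagreement by a factor of four. We give a randomised cutting plane algorithm that sends at most $s+3$ real numbers per message and reaches expected error $\varepsilon$ in $O((\tau+sD)\log(1/\varepsilon))$ expected steps. Thus neither the dimension nor a condition number multiplies the mixing time. For any fixed $\gamma>0$, gossip can be limited to $(1+\gamma)\tau\log_4(1/\varepsilon)+O(\tau)$ steps, against $\tau\log_4(1/\varepsilon)$ for computing a single average. For $\tau\ge D$, the total is optimal up to a logarithmic factor among methods that use common sample points and communicate only by flooding and black-box averaging. Local arithmetic is not counted.**

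***Index Terms*—Cutting Plane, Non-Smooth Optimisation, Dynamic Average Tracking, Time-Varying Networks, Communication Complexity**

## I. Introduction

Many allocation and estimation tasks ask a network of agents to minimise a sum of private convex costs under a few shared constraints. The associated dual functions are in general non-smooth. Cutting plane methods suit such functions, since they need no tuned step-size and their best variants are insensitive to conditioning.

There are two ways for a network to agree on a cut. Constraint consensus [2], [3] selects constraints and forwards them, so information travels in the flooding time $D$. Average consensus and its dynamic version [4] combine the data of all agents, which takes the mixing time $\tau$. A sum of functions appears to require the second mechanism, and on networks with bottlenecks $\tau$ is far larger than $D$. Zhong and Angeli [1] connected the two by driving a cutting plane method with dynamic average tracking. Their analysis is asymptotic, and it assumes strongly convex costs and recurring direct contact between all pairs of agents. Their construction raises a quantitative question: how much averaging does a cutting plane method need?

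In the available bounds, the cost of averaging is multiplied by the difficulty of the optimisation problem.

- For coupled problems with strongly convex costs on time-varying digraphs, [5] obtains the rate $O(1/k)$.
- For non-smooth problems in unrestricted dimension, the optimal number of steps is a network constant times $1/\varepsilon$ [6], [7].
- For smooth and strongly convex problems, it is a network constant times $\log(1/\varepsilon)$ times the square root of the condition number [8].
- In dimension $s$, one may run the centre of gravity method [9] and average every cut. This takes $\Theta(s\log(1/\varepsilon))$ averages. The shared-blackboard protocol of [10] likewise allows each agent order $s$ cuts per digit of accuracy.

The lower bounds in [6]–[8] use networks in which flooding is about as slow as averaging. They therefore leave our question open.

We show that *one* run of average tracking, barely longer than a single average consensus, suffices in every dimension. The rest of the communication consists of $O(s\log(1/\varepsilon))$ floods in expectation, each delivering one affine function from one agent. When $sD\ll\tau$, non-smooth convex optimisation thus proceeds at nearly the rate guaranteed for the gossip protocol itself. We know of no earlier bound of this additive form. Compared with [1], the graphs may be directed and sparse, the weights need only be column-stochastic, and no agent keeps a separate model of each other agent.

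The main idea is that an agent's *disagreement* with the tracked cut is itself a cut. A pointwise estimate then charges all tracking errors to the progress of the method, without constants that depend on the dimension. Several ingredients are borrowed: reference points renewed once per epoch [11], exponential weights on a convex body [12], random selection of constraints [13], minima of exponential variables [14], and column-stochastic gossip [15].

## II. Problem Setup and Preliminaries

Agents $i\in\mathcal N=\{1,\dots,N\}$ wish to solve

$$
p^*=\min_{x_i\in\mathcal X_i}\ \frac1N\sum_{i}f_i(x_i)\quad\text{s.t.}\quad \frac1N\sum_i g_i(x_i)\le \mathbf 0, \tag{1}
$$

where $g_i$ takes values in $\mathbb R^s$. Let $q_i(\mu)=\min_{x_i\in\mathcal X_i}f_i(x_i)+\mu^Tg_i(x_i)$. After restricting the multipliers to a bounded set and rescaling $-q_i$, the dual of (1) is an instance of

$$
F^*=\min_{\mu\in\mathcal M}F(\mu),\qquad F(\mu)=\frac1N\sum_i\varphi_i(\mu). \tag{2}
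$$

We study (2) and return to (1) in Section III-D. A bar denotes an average over agents. The letters $C$ and $c_0$ denote positive universal constants, whose values may change between occurrences.

### A. Cutting Plane Oracle

*Assumption 1 (Convexity and Bounded Cuts):* The set $\mathcal M\subset\mathbb R^s$ is compact and convex, has nonempty interior, and is known to all agents. Each $\varphi_i$ is convex and continuous on $\mathcal M$. A *local solve* at $c\in\mathcal M$ gives agent $i$ an affine function $\ell$, chosen measurably in $c$, such that

$$
\ell(c)=\varphi_i(c),\qquad -1\le\ell\le\varphi_i\le1\ \text{ on }\mathcal M .
$$

For problem (1), a local solve is one minimisation of the local Lagrangian. If $x_i$ is the minimiser, the cut is $-f_i(x_i)-\mu^Tg_i(x_i)$, up to scaling.

### B. Communication Model

The agents share a clock and know $N$. At step $k$ they communicate along the edges of a directed graph $\mathcal G(k)$ with self-loops. The weight matrix $W_k$ is nonnegative and column-stochastic, and $[W_k]_{ij}=0$ unless $j$ can send to $i$.

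*Assumption 2 (Flooding and Mixing):* There are integers $D,\tau\ge1$ and $\rho\in[0,1/4]$ such that, for every $k$:

1. Every agent can reach every other by a time-respecting path in $\mathcal G(k),\dots,\mathcal G(k+D-1)$.
2. The product $P=W_{k+\tau-1}\cdots W_k$ satisfies

$$
\|Px\|_1\le\rho\|x\|_1\quad\text{whenever }\mathbf 1^Tx=0. \tag{3}
$$

If part 1 holds and all edge weights are at least $\eta>0$, a product of $D$ consecutive matrices has entries at least $\eta^D$. Part 2 then holds for some $\tau$. In particular, Assumption 2 covers the networks of [1].

We use the network through two operations.

- In a *flood*, each agent starts with a key and a payload, and for $D$ steps forwards the pair with the smallest key seen so far. All agents end with the same winning pair.
- In a *mix*, the agents apply the weights for $\tau$ steps, replacing $x$ by $Px$.

For $\rho=1/4$, Assumption 2 guarantees that average consensus reduces disagreement by a factor $\varepsilon$ in $\tau\lceil\log_4(1/\varepsilon)\rceil$ steps. This is our benchmark.

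## III. Cutting with Disagreement

The algorithm locates the pair $\omega^*=(\mu^*,F^*)$, where $\mu^*$ solves (2), within

$$
\Omega=\mathcal M\times[-1,1]\subset\mathbb R^n,\qquad n=s+1 .
$$

We write $\omega=(\mu,y)$. All agents hold the same convex function $V$ on $\Omega$, and hence the same log-concave probability density $\pi\propto e^{-V}$. In round $t$, let $(c_t,u_t)$ be the barycentre of the current density $\pi_t$. The common sample point is $c_t$, and agent $i$ obtains a cut $\ell^i_t$ there.

Choose $\kappa\ge2$ with $\kappa\rho<1$. The choice $\kappa=2$ is always admissible. Set

$$
\Gamma=\frac{\kappa}{1-\kappa\rho},\qquad \theta=\frac1{8\Gamma},\qquad \beta=2^{-15}\theta . \tag{4}
$$

None of these numbers depends on the functions or on $s$.

### A. Tracking and Local Estimation

Rounds are grouped into epochs $m=1,\dots,M$. Round $t$ receives a weight $\alpha_t$, and the weights in epoch $m$ sum to $\kappa^m$. Let $A=\sum_{m=1}^M\kappa^m$. At the end of epoch $m$, agent $i$ forms the reference cut

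$$
a^i_m=\kappa^{-m}\sum_{t\in\text{epoch }m}\alpha_t\ell^i_t,\qquad a^i_0\equiv-1 . \tag{5}
$$

Each agent also holds a tracker $z^i_m$, which is an affine function of $\omega$. Its $s+2$ coefficients are updated by one mix per epoch:

$$
z_m=P_m\,(z_{m-1}+a_m-a_{m-1}),\qquad z_0^i(\mu,y)=-1-y . \tag{6}
$$

Column-stochasticity gives $\bar z_m(\omega)=\bar a_m(\mu)-y$. In a round of epoch $m$, the *residual* of agent $i$ is

$$
r^i_t=z^i_{m-1}+\ell^i_t-a^i_{m-1},\qquad\text{so that}\qquad \bar r_t(\omega)=\bar\ell_t(\mu)-y . \tag{7}
$$

The second identity is exact, however poorly the trackers agree.

If the cuts are nearly tight at $\mu^*$ and the trackers have mixed, the residuals are small at $\omega^*$. A single residual that is large under $\pi_t$ then confines $\omega^*$ to a thin slab. This motivates the convex loss

$$
L^i_t(\omega)=r^i_t(\omega)-r^i_t(c_t,u_t)+y-u_t+\theta\Big(2|r^i_t(\omega)|-|r^i_t(c_t,u_t)|+|y-u_t|\Big), \tag{8}
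$$

whose scale is

$$
v^i_t=\int_\Omega\big(|r^i_t(\omega)|+|y-u_t|\big)\,\pi_t(\omega)\,d\omega>0 . \tag{9}
$$

The part of (8) without the factor $\theta$ averages to the usual central cut $\bar\ell_t(\mu)-F(c_t)$. The remaining part exploits the slab. Any agent that receives $r^i_t$ can compute $L^i_t$ and $v^i_t$.

### B. Distributed Algorithm

In each round the agents race with exponential clocks. The winner supplies the cut, and the winning time becomes the weight of the round.

**Algorithm 1** Cutting with Disagreement (agent $i$)

1. **Initialisation:** $V\equiv0$, with $a^i_0$ and $z^i_0$ as in (5) and (6).
2. **Evolution:** for $m=1,\dots,M$, set $B\leftarrow\kappa^m$, repeat steps 3–6 until $B=0$, and then perform step 7.
3. Compute the barycentre $(c_t,u_t)$ of $\pi_t\propto e^{-V}$. Obtain $\ell^i_t$ by a local solve at $c_t$, and form $r^i_t$ and $v^i_t$.
4. Draw an independent exponential variable $\xi^i$ of rate $nv^i_t/N$.
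5. Flood with key $\xi^i$ and payload $r^i_t$. Let $I$ be the winner.
6. If $\xi^I<B$, update $V\leftarrow V+\beta L^I_t/v^I_t$. In either case, set $\alpha_t=\min\{\xi^I,B\}$ and $B\leftarrow B-\alpha_t$.
7. If $m<M$, form $a^i_m$ by (5) and perform the mix (6).
8. **Output:** $\hat\mu=A^{-1}\sum_t\alpha_tc_t$, which is common to all agents.

A message contains at most $s+3$ real numbers. As is customary for the centre of gravity method, integrals against $\pi_t$ are treated as exact local computations. We count communication steps and local solves.

### C. Technical Analysis

The analysis rests on three lemmas, proved in the Appendix under Assumptions 1 and 2. The first says that every agent's cut removes a fixed fraction of the mass.

*Lemma 1:* In every round and for every $i$,

$$
\int_\Omega e^{-\beta L^i_t/v^i_t}\,\pi_t\le e^{-\beta\theta/2}.
$$

The second says that the race averages the losses in expectation.

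*Lemma 2:* The algorithm terminates almost surely. For the final function $V$, the expectation $\mathbb E|V(\omega)|$ is bounded on $\Omega$, and

$$
\mathbb E\,V(\omega)=n\beta\;\mathbb E\sum_t\alpha_t\bar L_t(\omega).
$$

The third bounds the accumulated disagreement by the accumulated error of the cuts *at the same point*. It involves no norm on $\mathbb R^s$, which is why the amount of mixing does not depend on $s$.

*Lemma 3:* Fix $\omega=(\mu,y)\in\Omega$ and let $\mathcal E=\sum_t\alpha_t\big(F(\mu)-\bar\ell_t(\mu)\big)$. On every terminating run,

$$
\sum_t\frac{\alpha_t}N\sum_i|r^i_t(\omega)|\le\Gamma\Big(4+4\mathcal E+A\,|F(\mu)-y|\Big). \tag{10}
$$

These lemmas give the main result.

*Theorem 4:* Let Assumptions 1 and 2 hold, with $D$, $\tau$ and $\rho$ known. Algorithm 1 uses exactly $(M-1)\tau$ gossip steps. Let $K$ be its number of rounds, each of which takes one local solve per agent and one flood. Then:

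(i) $\mathbb E F(\hat\mu)-F^*\le C\,\Gamma\,(M\ln\kappa)\,\kappa^{-M}$.

(ii) $\mathbb EK\le C\,\Gamma^2 s\,M\ln\kappa$.

(iii) Let $\rho=1/4$, $\gamma\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\Lambda=\log_4\big(C/(\gamma^2\varepsilon)\big)$. Choose $\kappa=4^{1-\gamma/4}$ and $M=\lceil(1+\gamma)\Lambda\rceil$. Then the expected error is at most $\varepsilon$, there are at most $(1+\gamma)\tau\Lambda$ gossip steps, and the expected total number of steps is at most

$$
\Big((1+\gamma)\,\tau+C\gamma^{-2}sD\Big)\Lambda . \tag{11}
$$

In particular, $\gamma=1$ gives $O((\tau+sD)\log(1/\varepsilon))$ steps and $O(s\log(1/\varepsilon))$ local solves per agent, in expectation.

*Proof:* Put $\Delta_t=F(c_t)-F^*\ge0$. By (7) and the triangle inequality,

$$
\frac1N\sum_i|r^i_t(c_t,u_t)|\ge|F(c_t)-u_t|\ge|y-u_t|-|y-F^*|-\Delta_t .
$$

Averaging (8) over the agents therefore gives

$$
\bar L_t(\omega)\le\bar\ell_t(\mu)-F^*-(1-\theta)\Delta_t+\theta|y-F^*|+\frac{2\theta}N\sum_i|r^i_t(\omega)| .
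$$

Multiply by $\alpha_t$ and sum over $t$. The first two terms contribute $A(F(\mu)-F^*)-\mathcal E$. Since $2\theta\Gamma=1/4$, Lemma 3 bounds the contribution of the last term by $1+\mathcal E+A|F(\mu)-y|/4$. The two occurrences of $\mathcal E$ cancel, leaving

$$
\sum_t\alpha_t\bar L_t(\omega)\le1+A\Big(F(\mu)-F^*+\theta|y-F^*|+\tfrac14|F(\mu)-y|\Big)-(1-\theta)\sum_t\alpha_t\Delta_t . \tag{12}
$$

Consider the deterministic set $\Omega'=(1-A^{-1})\omega^*+A^{-1}\Omega$. Its volume is $A^{-n}\operatorname{vol}\Omega$. By convexity and $|F|\le1$, every $\omega\in\Omega'$ satisfies

$$
0\le F(\mu)-F^*\le\frac2A,\qquad|y-F^*|\le\frac2A,\qquad |F(\mu)-y|\le\frac4A .
$$

Hence (12) and Lemma 2 yield

$$
\mathbb E\,V(\omega)\le n\beta\Big(5-(1-\theta)\,\mathbb E\sum_t\alpha_t\Delta_t\Big),\qquad\omega\in\Omega'. \tag{13}
$$

Next let $Z=(\operatorname{vol}\Omega)^{-1}\int_\Omega e^{-V}$, which initially equals $1$. Every round except the last of each epoch updates $V$. An update multiplies $Z$ by the integral in Lemma 1, so at termination

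$$
\ln Z\le-\tfrac12\beta\theta\,(K-M).
$$

On the other hand, restricting the integral to $\Omega'$ and applying Jensen's inequality gives

$$
\ln Z\ge-n\ln A-\frac1{\operatorname{vol}\Omega'}\int_{\Omega'}V .
$$

Combine these bounds, take expectations and use (13). Fubini's theorem applies by Lemma 2. We obtain

$$
\frac{\beta\theta}2\,\mathbb E(K-M)+n\beta(1-\theta)\,\mathbb E\sum_t\alpha_t\Delta_t\le n(\ln A+5\beta). \tag{14}
$$

Both terms on the left are nonnegative. Also $\kappa^M\le A\le2\kappa^M$, so $\ln A+5\beta\le CM\ln\kappa$.

(i) Convexity gives $F(\hat\mu)-F^*\le A^{-1}\sum_t\alpha_t\Delta_t$. Apply (14), in which the factor $n$ cancels, and note that $1/\beta=2^{18}\Gamma$.

(ii) Apply (14) with $1/(\beta\theta)=2^{21}\Gamma^2$ and $n\le2s$.

(iii) Here $2\le\kappa<4$ and $1-\kappa\rho=1-4^{-\gamma/4}\ge\gamma/4$, so $\Gamma\le16/\gamma$. Since $M\le(4/\gamma)4^{\gamma M/4}$, part (i) bounds the error by $C\gamma^{-2}4^{-(1-\gamma/2)M}$. This is at most $\varepsilon$, because $(1-\gamma/2)(1+\gamma)\ge1$. The total number of steps is $(M-1)\tau+KD$, so (11) follows from (ii). ∎

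The proof uses only that each $P_m$ is nonnegative, column-stochastic and satisfies (3). Any faster protocol with these properties may replace the mix, including exact averaging, for which $\rho=0$.

The theorem also preserves the asymptotic rate of the protocol. Suppose that every window of $k$ steps contracts zero-sum vectors by $C_1\lambda^k$, and let $\lambda<\lambda'<1$. Take $\tau$ large, $\rho=C_1\lambda^\tau$ and $\kappa=(\lambda')^{-\tau}$. By (i), the expected error after $k$ gossip steps is $O(k(\lambda')^k)$. The constant is independent of $s$ and of the functions.

### D. Primal Solutions and Unknown Network Constants

*Corollary 5:* Let Assumption 2 hold with known constants. Suppose that (1) is feasible, each $\mathcal X_i$ is compact and convex, and $f_i,g_i$ are continuous and convex with $|f_i|\le1$ and $\|g_i\|_\infty\le1$. Let $\varepsilon\in(0,1/2]$ and $\operatorname{viol}(w)=\max\{0,w_1,\dots,w_s\}$.

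(i) Suppose that each $f_i$ is $\sigma$-strongly convex, and that strong duality holds with a multiplier of $\ell_1$ norm at most a known $R>0$. Run Algorithm 1 with $\mathcal M=\{\mu\ge\mathbf0:\mathbf1^T\mu\le R\}$ and $\varphi_i=-q_i/(1+R)$. The Lagrangian minimisers $\hat x_i$ at $\hat\mu$ and the solution $x^*$ of (1) satisfy

$$
\frac1N\sum_i\|\hat x_i-x_i^*\|^2\le\frac{2(1+R)}\sigma\big(F(\hat\mu)-F^*\big).
$$

(ii) Without strong convexity or any constraint qualification, suppose that the local solves may include a quadratic regularisation. Then, in $O((\tau+sD)\log(s/\varepsilon))$ expected steps, the agents can find $\hat x_i\in\mathcal X_i$ with

$$
\mathbb E\,\frac1N\sum_if_i(\hat x_i)\le p^*+\varepsilon,\qquad\mathbb E\operatorname{viol}\Big(\frac1N\sum_ig_i(\hat x_i)\Big)\le\varepsilon .
$$

*Proof:* (i) Strong convexity and feasibility of $x^*$ give

$$
\bar q(\hat\mu)+\frac\sigma{2N}\sum_i\|\hat x_i-x_i^*\|^2\le\frac1N\sum_i\big(f_i(x_i^*)+\hat\mu^Tg_i(x_i^*)\big)\le p^* .
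$$

Moreover, $p^*-\bar q(\hat\mu)=(1+R)(F(\hat\mu)-F^*)$.

(ii) Let $R=3/\varepsilon$ and $\sigma=\varepsilon/s$, and take $\mathcal M$ as in (i). Give agent $i$ the variables $(x_i,w_i)$, subject to $x_i\in\mathcal X_i$ and $g_i(x_i)\le w_i\le\mathbf1$. Its cost is $f_i(x_i)+\frac\sigma2\|w_i\|^2$ and its coupling term is $w_i$. Write $\tilde f$ for the average cost and $\tilde q$ for the average dual function. The negated local dual functions satisfy Assumption 1 after division by $R+2$.

Put $J=\tilde f+R\operatorname{viol}(\bar w)$. By the minimax theorem, $J^*:=\min J=\max_{\mathcal M}\tilde q$. Let $(x^\circ,w^\circ)$ minimise $J$. Evaluating $J$ at $(x_i^*,g_i(x^*_i))_i$ shows that $J^*\le p^*+\varepsilon/2$.

Let $(\hat x,\hat w)$ minimise the Lagrangian at $\hat\mu$, and let $d=\|\frac1N\sum_i(\hat w_i-w_i^\circ)\|$. Strong convexity in $w$ gives

$$
\tilde q(\hat\mu)+\tfrac\sigma2d^2\le\tilde f(x^\circ,w^\circ)+\hat\mu^T\bar w^\circ\le J^* .
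$$

The first inequality also implies $\tilde f(\hat x,\hat w)\le\tilde f(x^\circ,w^\circ)+Rd$. Hence $J(\hat x,\hat w)\le J^*+2Rd$.

Choose $M$ so that $\mathbb E[J^*-\tilde q(\hat\mu)]\le\varepsilon^5/(288s)$. By Theorem 4, this takes the stated number of steps. Then $\mathbb Ed\le\varepsilon^2/12$, and therefore

$$
\mathbb E\Big[\frac1N\sum_if_i(\hat x_i)+R\operatorname{viol}\Big(\frac1N\sum_ig_i(\hat x_i)\Big)\Big]\le p^*+\varepsilon .
$$

The cost bound follows. The average cost is at least $p^*-2$, so the expected violation is at most $(2+\varepsilon)/R\le\varepsilon$. ∎

*Corollary 6:* Let Assumptions 1 and 2 hold, but with $D$ and $\tau$ unknown. Given $\varepsilon\in(0,1/2]$, there is a procedure under which, from some random step onwards, the agents always hold a common $\varepsilon$-optimal point of (2). The expectation of that step is $O((\tau+sD)\log(N/\varepsilon))$.

*Proof:* The agents keep an incumbent point and run phases with guesses $h=s,2s,4s,\dots$. Each phase has a fixed length $O(h\log(N/\varepsilon))$ and three parts.

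1. Run Algorithm 1 with $\gamma=1$ and target $\varepsilon/16$, using $h$ for $\tau$ and $h/s$ for $D$. Stop after eight times the bound (11). An agent without an output takes any point of $\mathcal M$.
2. Use floods of length $h$ to agree on one candidate $\mu'$ and one incumbent $\mu''$.
3. Gossip the numbers $d_i=\varphi_i(\mu')-\varphi_i(\mu'')$ for $h\lceil\log_4(8N/\varepsilon)\rceil$ steps and flood the smallest result. Adopt $\mu'$ if that result is below $-\varepsilon/2$.

Suppose that $h\ge\tau+sD$. By (3), every result in part 3 is within $\varepsilon/2$ of a nonnegative multiple of $\bar d$. Adoption therefore implies $\bar d<0$, so the incumbent never worsens. Rejection implies $\bar d\ge-\varepsilon/2$, because gossip preserves sums.

By Markov's inequality, each such phase yields an $\varepsilon/2$-optimal candidate with conditional probability at least $3/4$. Phase lengths double, and $\sum_j2^j4^{-j}$ is finite. The claim follows. ∎

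## IV. An Example and a Lower Bound

If $sD\le\tau$, take $\gamma=(sD/\tau)^{1/3}$ in (11). The expected total time is then at most

$$
\Big(1+C\,(sD/\tau)^{1/3}\Big)\,\tau\Lambda .
$$

For example, let two cliques of $N/2$ agents be joined by one link, whose endpoints may change at every step. Then $D=3$ is admissible. For any doubly stochastic weights, $\tau\ge3N/16$. Indeed, starting from the values $+1$ on one clique and $-1$ on the other, the sum over a clique changes by at most $2$ per step. For $N\gg s$ and small $\varepsilon$, the entire optimisation thus takes about the benchmark time of one average consensus. Averaging every cut would take $\Omega(s)$ times as many mixes.

We now show that both terms in (11) are needed by methods of this kind. A *two-operation method* keeps a common record and proceeds in rounds. In each round, the record and shared random bits determine a sample point, at which every agent makes a local solve. They also determine which of the following takes place:

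- A flood with arbitrary keys and payloads, ties being broken by agent index. The winning pair is added to the record.
- An averaging call on real vectors of any length. The *exact* average is added to the record.

An agent's submissions may depend on the record, its identity, its own cuts and random bits. The output is determined by the record and the shared bits. Exact averaging satisfies (3) for every $\rho$, so any method that treats the mix as a black box must work in this model. Algorithm 1 is such a method.

*Theorem 7:* There are universal $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$. Suppose that a two-operation method uses at most $K\ge2$ rounds, of which at most $M\le K$ are averaging calls. Suppose also that it returns an $\varepsilon$-optimal point with probability at least $1/2$ on every instance of Assumption 1 with $\mathcal M=[-1,1]^s$ and $N=1024K^4$. Then

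$$
\text{(i)}\ \ K\ge c_0\,s\ln(1/\varepsilon),\qquad\qquad\text{(ii)}\ \ M+1\ge c_0\,\frac{\ln(1/\varepsilon)}{\ln K}.
$$

*Proof:* (i) Consider convex functions on $[-1,1]^s$ that are $1$-Lipschitz in the maximum norm. Finding an $\varepsilon$-minimiser with probability $1/2$ requires $\Omega(s\log(1/\varepsilon))$ first-order queries, even for randomised algorithms [16]. Given such a function $h$, assign $(h-h(0))/3$ to every agent. Assumption 1 holds, and the method can be simulated with $K+1$ queries to $h$.

(ii) We use nested perturbations in the manner of [9], hiding the position of each in a sum of random signs. The functions depend only on the first coordinate, so we take $s=1$.

*Construction.* Fix a smooth function $\psi$, supported in $[-1,1]$, such that $|\psi''|\le1/2$ and $\psi(x)=\nu x$ on $[-1/2,1/2]$. This is possible for a small universal $\nu\in(0,1/4]$.

Let $b^i_j\in\{-1,1\}$ be independent fair signs, for $i\in\mathcal N$ and levels $j=1,\dots,M+1$. Define $x_0=0$ and

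$$
\delta_j=\Big(\frac\nu{2N}\Big)^{j-1},\qquad x_j=x_{j-1}+\nu\delta_j\bar b_j,\qquad I_j=[x_j-\delta_{j+1},\,x_j+\delta_{j+1}] .
$$

The local functions are

$$
\varphi_i(\mu)=\frac13\Big[\frac{\mu^2}2-\sum_{j=1}^{M+1}b^i_j\,\delta_j^2\,\psi\Big(\frac{\mu-x_{j-1}}{\delta_j}\Big)\Big]. \tag{15}
$$

Term $j$ is supported in $I_{j-1}$ and is linear on the middle half of that interval, which contains $I_j$. At any point, therefore, at most one term has a nonzero second derivative. Hence $\varphi_i''\ge1/6$. Since $\varphi_i(\pm1)=1/6$ and $\varphi_i'(\pm1)=\pm1/3$, Assumption 1 holds.

Differentiation gives $F'(x_{M+1})=0$. Every point outside $I_{M+1}$ thus has error at least

$$
\delta_{M+2}^2/12\ge K^{-C(M+1)} . \tag{16}
$$

Note also that, given $x_{j-1}$, different values of $\bar b_j$ produce disjoint intervals $I_j$.

*A modified run.* Stage $j$ consists of the rounds after averaging call $j-1$, up to and including call $j$. We regard the output as a further sample point of the stage in which it is produced. In the modified run, local solves in stage $j$ are answered using only the terms of levels at most $j$ in (15).

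Call stage $j$ *lucky* if one of its sample points lies in $I_j$. If no stage is lucky, all answers are correct, so the modified run coincides with the true run. Its output then lies outside $I_{M+1}$.

*Floods reveal few signs.* Condition on all the method's random bits and on all signs of levels below $j$. This fixes the modified run before stage $j$. During stage $j$, the submission of agent $i$ depends only on the record and on $b^i_j$.

We simulate a flood by reading signs one at a time. Select the agent whose smallest still possible key is least. If its sign has already been read, it wins. Otherwise read its sign. With probability at least $1/2$, this confirms that key and the agent wins. If not, repeat the selection.

Each flood reads at most two new signs in expectation. By Markov's inequality, more than $N/2$ signs are read during the stage with probability at most $4K/N$.

The signs that were read determine all sample points of the stage, and there are at most $2K$ such points. Conditionally on these signs, the others remain independent and fair. If at least $N/2$ remain, $\bar b_j$ takes any given value with probability at most $\sqrt{2/N}$. Each sample point lies in $I_j$ for at most one value of $\bar b_j$.

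There are at most $2K$ stages, so the probability that some stage is lucky is at most

$$
2K\Big(\frac{4K}N+2K\sqrt{\frac2N}\Big)<\frac14 .
$$

The error is therefore at least (16) with probability above $3/4$. It is also at most $\varepsilon$ with probability at least $1/2$. Hence $\varepsilon\ge K^{-C(M+1)}$, which is (ii). ∎

Charge $D$ steps for a flood and $\tau\ge D$ steps for an averaging call. By Theorem 7, a two-operation method that succeeds with probability $1/2$ within $k$ steps, for every $N$, satisfies

$$
k+\tau\ge c_0\Big(\frac\tau{\ln k}+sD\Big)\ln\frac1\varepsilon .
$$

Guarantees in expectation reduce to this case by truncation and Markov's inequality. Within this class, the term $sD$ in Theorem 4 is therefore optimal up to a constant, and the term $\tau$ up to the factor $\ln k$.

The logarithm in the denominator cannot be removed when averaging is exact. For $\rho=0$ and $\kappa\ge\max\{2,s\ln(1/\varepsilon)\}$, Theorem 4 uses $O(1+\ln(1/\varepsilon)/\ln\kappa)$ averaging calls and $\kappa^{O(1)}$ expected rounds. This matches (ii).

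Theorem 7 makes no claim about protocols that exploit a particular graph or use different sample points at different agents.

## V. Conclusion

For convex functions with bounded cuts, on networks with bounded flooding and mixing times, the costs of mixing and of dimension add. One tracker, mixed once per constant-factor reduction of the error, supplies all the averaging. Floods of individual cuts do the rest.

The result concerns communication and local solves. The constants are large, the algorithm evaluates integrals of log-concave densities, and we have not tested it numerically. We leave open whether the same bound can be achieved deterministically or without a common clock.

## Appendix I: Proofs of the Lemmas

### A. Lemma 1

We drop the indices $i$ and $t$. In this proof, expectations and probabilities refer to $\omega\sim\pi$. Put

$$
X=L/v,\qquad Y=(|r|+|y-u|)/v,
$$

so that $\mathbb EY=1$.

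The part of (8) without the factor $\theta$ has mean zero. Jensen's inequality gives $|r(c,u)|\le\mathbb E|r|\le v$. Since $\theta\le1/2$, it follows that

$$
\mathbb EX\ge\theta,\qquad|X|\le2(Y+1). \tag{17}
$$

We use Borell's lemma [17]. If a log-concave probability measure gives mass $p>1/2$ to a closed symmetric convex set $S$, then for $\lambda\ge1$ the complement of $\lambda S$ has mass at most $p\big((1-p)/p\big)^{(\lambda+1)/2}$.

The law of $(r,y-u)/v$ is an affine image of $\pi$, so it is log-concave. Take $S$ to be the $\ell_1$ ball of radius $4$ in $\mathbb R^2$. Markov's inequality gives $p\ge3/4$, and hence $\mathbb P(Y>x)\le e^{-x/8}$ for $x\ge4$. Thus $\mathbb P(Y>x)\le2e^{-x/8}$ for all $x\ge0$. Integrating gives $\mathbb Ee^{Y/16}\le3$, and (17) then gives $\mathbb Ee^{|X|/32}\le4$.

Taylor's formula, with $\beta\le1/64$ and $X^2/2\le64^2e^{|X|/64}$, yields

$$
e^{-\beta X}\le1-\beta X+\tfrac12\beta^2X^2e^{\beta|X|}\le1-\beta X+2^{12}\beta^2e^{|X|/32}.
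$$

Therefore

$$
\mathbb Ee^{-\beta X}\le1-\beta\theta+2^{14}\beta^2=1-\beta\theta/2\le e^{-\beta\theta/2}.\qquad∎
$$

### B. Lemma 2

A mix does not increase $\ell_1$ norms, and all cuts are bounded by $1$ in absolute value. Hence $\sum_i|z^i_m(\omega)|\le2N(m+1)$ on $\Omega$. It follows that $r^i_t$, $v^i_t$ and $L^i_t$ are bounded by a deterministic constant depending on $N$ and $M$.

Condition on the history before the draws of round $t$. The total rate $\lambda_t=\frac nN\sum_iv^i_t$ is bounded. The round ends its epoch with probability $e^{-\lambda_tB}$, which is bounded away from zero. This proves termination.

Under the same conditioning,

$$
\mathbb E\,\alpha_t=\frac{1-e^{-\lambda_tB}}{\lambda_t},\qquad\mathbb P(I=i,\ \xi^I<B)=\frac{nv^i_t}N\,\mathbb E\,\alpha_t .
$$

The conditional mean of the increment of $V(\omega)$ is therefore $n\beta\,\bar L_t(\omega)\,\mathbb E\,\alpha_t$.

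The same computation with $|L^i_t|$ shows that the expected absolute increments sum to at most $n\beta A\sup|L^i_t|$. This bounds $\mathbb E|V(\omega)|$ and justifies summing the conditional identities over $t$. ∎

### C. Lemma 3

We first extend (3) to arbitrary vectors:

$$
\|Px\|_1\le\rho\|x\|_1+|\mathbf1^Tx| . \tag{18}
$$

By (3) and symmetry, it suffices to treat $\mathbf1^Tx>0$. Let $x^+$ be the positive part of $x$, and put $x'=(\mathbf1^Tx/\|x^+\|_1)\,x^+$. Then $x-x'$ has zero sum and norm at most $\|x\|_1$, while $\|Px'\|_1=\mathbf1^Tx$. This proves (18).

Evaluate all functions at the fixed point $\omega$, and define

$$
e_t=F(\mu)-\bar\ell_t(\mu),\quad H_m=F(\mu)-\bar a_m(\mu),\quad\zeta_m=\frac1N\sum_i|z^i_m(\omega)|,\quad d=|F(\mu)-y| .
$$

By (5), $\mathcal E=\sum_{m=1}^M\kappa^mH_m$.

Every $\ell^i_t$ and $a^i_m$ is a minorant of $\varphi_i$. Any two minorants $\ell,\ell'$ satisfy

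$$
|\ell-\ell'|\le(\varphi_i-\ell)+(\varphi_i-\ell'). \tag{19}
$$

The input to the mix (6) has average $F(\mu)-y-H_m$. Thus (18) and (19) give, for $1\le m<M$,

$$
\zeta_m\le\rho(\zeta_{m-1}+H_{m-1}+H_m)+H_m+d .
$$

With $U_m=\zeta_m+H_m$, this implies

$$
U_m\le\rho\,U_{m-1}+3H_m+d,\qquad U_0\le4 .
$$

Let $S=\sum_{m=0}^{M-1}\kappa^mU_m$. Multiplying by $\kappa^m$ and summing gives $S\le4+\kappa\rho S+3\mathcal E+Ad$. By (4),

$$
\kappa S\le\Gamma(4+3\mathcal E+Ad).
$$

Finally, for a round $t$ in epoch $m$, equations (7) and (19) give $\frac1N\sum_i|r^i_t(\omega)|\le U_{m-1}+e_t$. The weights in that epoch sum to $\kappa^m$, so the left side of (10) is at most $\kappa S+\mathcal E$. Since $\Gamma\ge1$ and $\mathcal E\ge0$, inequality (10) follows. ∎
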